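# The Unavoidable Terminal Singularity of Weak Closed-Loop Optimal Strategies for Time-Invariant Regime Switching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain $\Theta$ of a weak closed-loop strategy may blow up at the terminal time $T$. Its *order* is the infimum of those $\beta$ for which $(T-s)^\beta|\Theta|^2$ is integrable. We determine how large the order of an optimal gain can be forced to be. We treat Markovian regime switching systems in $\mathbb R^n$ with constant coefficients and cost $\mathbb E|X(T)|^2$, assuming that the cost zero is attained from every initial pair.

If all transition rates are positive, the answer is $2^{n(n-1)/2}$ up to absolute constant factors. The perturbation approach always does this well, and in an explicit example no optimal strategy does better. If there is also no diffusion term, the answer is $2^{n/2}$ up to constant factors, and the worst order produced by the perturbation approach is exactly $1,3,5,7,10,14,20,28,\dots$. With neither diffusion nor switching, order $1$ suffices in every dimension. If the chain is only irreducible, the order is unbounded already for $n=2$.

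**Key words:** stochastic linear quadratic optimal control, Markovian regime switching, weak closed-loop solvability, Riccati equation, blow-up order.

**AMS subject classifications.** 93E20, 49N10, 49N35, 93B05.

## 1 Introduction

A stochastic linear quadratic (LQ, for short) problem with degenerate weights may have optimal controls but no optimal feedback with square-integrable gain. Sun, Li and Yong [10] showed this, and they approximated optimal controls by adding $\varepsilon\,\mathbb E\int|u|^2ds$ to the cost. Zhang, Li and Xiong [17] developed the corresponding theory under regime switching. To recover a feedback representation, Wang, Sun and Yong [13] introduced weak closed-loop strategies. These were then studied for mean-field problems by Sun and Wang [11] and for regime switching systems by Wen, Li and Xiong [14].

In [14] the optimal gain is the limit $\Theta^*$ of the perturbed gains. The only assertion about its size is square-integrability on $[0,T']$ for each $T'<T$. In the example worked out there, $\Theta^*=-1/(T-s)$ in both regimes.

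The closest quantitative results concern the energy of fast controls. Seidman [8] proved that a controllable deterministic system in $\mathbb R^n$ can be steered to zero in time $r$ with energy $O(r^{-(2n-1)})$, and that this is sharp. See Marbach [5] for a recent account and Quan and Wang [7] for a counterpart in rapid stabilization. Qualitative null controllability of Markov switching systems was studied by Goreac and Martinez [2] and Goreac [1]. We know of no earlier bounds on the singularity that switching forces on all optimal gains.

We now describe the problem. Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on a set $\mathcal S$ of $N$ regimes, with constant generator $(\lambda_{ij})$. Consider

$$
\begin{cases}dX(s)=[A_{\alpha(s)}X(s)+B_{\alpha(s)}u(s)]ds+[C_{\alpha(s)}X(s)+D_{\alpha(s)}u(s)]dW(s),\\ X(t)=x,\quad \alpha(t)=i,\end{cases}\tag{1.1}
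$$

where $A_i,C_i\in\mathbb R^{n\times n}$ and $B_i,D_i\in\mathbb R^{n\times m}$ are constant. Let $\mathcal U[t,T]$ be the space of square-integrable controls that are progressively measurable for the augmented filtration of $(W,\alpha)$. We use the cost of both examples in [14].

**Problem (M-SLQ).** Given $(t,x,i)\in[0,T)\times\mathbb R^n\times\mathcal S$, minimize $J(t,x,i;u)=\mathbb E|X(T)|^2$ over $u\in\mathcal U[t,T]$.

Our assumptions are the following.

**(H1)** For every $(t,x,i)$ there is a *null control*, that is, some $u\in\mathcal U[t,T]$ with $X(T)=0$.

**(H2)** $\lambda_{ij}>0$ whenever $i\ne j$.

Thus (H1) means that the problem is open-loop solvable with value zero. Condition (H2) is a standing assumption of [14]. Define the *order* of a gain $\Theta:[0,T)\times\mathcal S\to\mathbb R^{m\times n}$ by

$$
\operatorname{ord}\Theta=\inf\Big\{\beta\ge0:\ \sum_{i\in\mathcal S}\int_0^T(T-s)^\beta|\Theta(s,i)|^2ds<\infty\Big\}.
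$$

Let $\gamma^*=\operatorname{ord}\Theta^*$, and let $\gamma$ be the infimum of the orders of **all** weak closed-loop optimal strategies on $[0,T)$. The gain $-1/(T-s)$ has order $1$.

**Example 1.1.** Take one regime and the chain of integrators $\dot x_1=u$, $\dot x_{k+1}=x_k$. By [8] and Theorem 3.3 below, $\gamma^*=2n-1$. However, Proposition 4.6 shows that $\gamma=1$. So a large control energy does not by itself force a large gain.

This leads to the question: *How far can the local square-integrability in [14] be strengthened, if one is free to choose the least singular optimal strategy?*

To state the answer, put

$$
\kappa_1=1,\quad\kappa_2=3,\quad\kappa_3=5,\quad\kappa_4=7,\qquad \kappa_{n+2}=2\kappa_n\quad(n\ge3).\tag{1.2}
$$

The contribution of this paper consists of the following results, all under (H1).

1. Under (H2), $\gamma\le\gamma^*<2^{\binom n2+5}$, whatever $m$ and $N$ are. For each $n\ge2$ there is such a problem with $\gamma\ge2^{\binom n2-3}$ (Theorem 4.4 and Example 5.2).
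2. Under (H2) with $C=D=0$, we have $\gamma\le\gamma^*\le\kappa_n$. For each $n\ge2$ there is such a problem with $\gamma^*=\kappa_n$ and $\gamma\ge\kappa_n/8$ (Theorem 4.5 and Example 5.3).
3. With $C=D=0$ and one regime, $\gamma=1$. With $C=D=0$, (H2), two regimes and two controls, $\gamma$ can already be exponential in $n$ (Proposition 4.6 and Example 5.4).
4. For any generator, $\gamma\le\gamma^*<3^{nN}$. For an irreducible chain violating (H2), one can have $\gamma\ge2^{N-4}$ with $n=2$ and $m=1$ (Proposition 4.2 and Example 5.5).

The lower bounds come from the peaking phenomenon (cf. Sussmann and Kokotović [12]). Fast steering in one regime makes some coordinates large. After a jump, these coordinates feed the one that is hardest to control, so they must be removed on a shorter time scale. That causes further peaking, and the effect compounds.

The paper is organized as follows. Section 2 collects notation and standard facts. Section 3 bounds $\gamma$ and $\gamma^*$ through the extreme eigenvalues of a stationary Riccati solution. Section 4 proves the upper bounds, and Section 5 gives the examples.

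## 2 Preliminaries

We write $M[x]=\langle Mx,x\rangle$ and use the Frobenius norm for matrices. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The letters $K,c$ denote positive constants. They may depend on the system, on $T$ and on vectors that have been fixed, but not on the parameters $\varepsilon,r,\omega,\mu$ below. We write $f\asymp g$ if $cg\le f\le Kg$. Inequalities between tuples $P=(P_i)_{i\in\mathcal S}$ of symmetric matrices hold for each $i$.

**Definition 2.1** ([14]). Let $\Theta(s,i)$ be deterministic and $v$ progressively measurable, both square-integrable on $[t,T']$ for every $T'<T$. The pair $(\Theta,v)$ is a *weak closed-loop strategy* on $[t,T)$ if its outcome $u=\Theta(\cdot,\alpha)X+v$ belongs to $\mathcal U[t,T]$ for every $(x,i)$. It is *optimal* if it minimizes the cost among such strategies for every $(x,i)$.

Each $(0,u)$ with $u\in\mathcal U[t,T]$ is a weak closed-loop strategy. Hence, under (H1), a strategy is optimal exactly when all its outcomes are null controls.

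**Remark 2.2.** We do not use the equivalence theorem of [14], which needs a restriction when the coefficients depend on time. For instance, $dX=\mathbf 1_{[0,1]}(s)u\,ds$ with $T=2$ is open-loop solvable. Under any strategy of Definition 2.1 on $[0,2)$, however, the map $x\mapsto X(2)$ is injective, so no such strategy is optimal. Lemma 3.1 proves what we need directly.

For a tuple $P\ge0$, put

$$
H_i(P;x,u)=2\langle P_ix,A_ix+B_iu\rangle+P_i[C_ix+D_iu]+\sum_j\lambda_{ij}P_j[x].
$$

Itô's formula gives, along (1.1),

$$
\frac d{ds}\mathbb E\,P_{\alpha(s)}[X(s)]=\mathbb E\,H_{\alpha(s)}(P;X(s),u(s)).\tag{2.1}
$$

Define $\mathscr R_i(P)[x]=\min_u\{H_i(P;x,u)+|u|^2\}$. The minimum is attained at $u=\Theta_i(P)x$, where

$$
\Theta_i(P)=-(I+D_i^\top P_iD_i)^{-1}(B_i^\top P_i+D_i^\top P_iC_i).
$$

We use two standard facts.

**(F1)** (See [17].) Let $\omega,\delta\ge0$ and $G\ge0$. The equation $\dot P=\mathscr R(P)+\omega P+\delta I$, $P(0)=G$, has a unique global solution $P\ge0$. For the system started at $(0,x,i)$,

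$$
P_i(r)[x]=\min_u\mathbb E\Big[\int_0^re^{\omega s}(|u|^2+\delta|X|^2)ds+e^{\omega r}G_{\alpha(r)}[X(r)]\Big].
$$

The same holds on any interval of length $r$. The exponential weight amounts to replacing $A_i$ by $A_i+\omega I/2$.

**(F2)** (See [3, Appendix A.2].) A function defined by polynomial inequalities and quantifiers over real variables is semialgebraic. A positive semialgebraic function on $[1,\infty)$ is asymptotic at infinity to $c\,\omega^p$ for some $c>0$ and some rational $p$.

## 3 The Order of Singularity: A Perturbation Approach

Let $\Pi^\varepsilon$ solve $\dot\Pi^\varepsilon=\mathscr R(\Pi^\varepsilon)$ with $\Pi^\varepsilon(0)=I/\varepsilon$. The perturbed cost $J+\varepsilon\mathbb E\int|u|^2ds$ has Riccati solution $\varepsilon\Pi^\varepsilon(T-s)$ and optimal gain $\Theta_\varepsilon(s,i)=\Theta_i(\Pi^\varepsilon(T-s))$.

The first two results of this section are tools, for which we claim no novelty.

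**Lemma 3.1.** *Let (H1) hold. As $\varepsilon\downarrow0$, $\Pi^\varepsilon$ increases, locally uniformly on $(0,T]$, to a solution $\Pi$ of $\dot\Pi=\mathscr R(\Pi)$ with $\Pi(r)\ge cI/r$. Put $\Theta^*(s,i)=\Theta_i(\Pi(T-s))$. Then $(\Theta^*,0)$ is a weak closed-loop optimal strategy on every $[t,T)$, and its outcome has energy at most $\Pi_i(T-t)[x]$.*

*Proof.* By (F1), $\Pi^\varepsilon_i(r)[x]$ increases as $\varepsilon\downarrow0$ and is at most the energy of any null control on $[T-r,T]$. So the limit is finite.

If $r_0<r$, then $\Pi^\varepsilon(r-r_0)\le I/\varepsilon'$ for some $\varepsilon'$. Monotonicity in the terminal weight gives $\Pi^\varepsilon(r)\le\Pi^{\varepsilon'}(r_0)\le\Pi(r_0)$. We may therefore pass to the limit in the integrated equation. Dini's theorem gives local uniform convergence.

For any control on $[T-r,T]$,

$$
\frac d{ds}\mathbb E|X|^2\ge-(K+1/r)\,\mathbb E|X|^2-Kr\,\mathbb E|u|^2 .
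$$

Hence $|x|^2\le K\,\mathbb E\big[|X(T)|^2+r\int|u|^2ds\big]$. It follows that $|x|^2\le K(\varepsilon+r)\Pi_i^\varepsilon(r)[x]$, and so $\Pi(r)\ge cI/r$.

Under the feedback $\Theta^*$, Itô's formula gives, for $s<T$,

$$
\mathbb E\,\Pi_{\alpha(s)}(T-s)[X(s)]+\mathbb E\int_t^s|u|^2d\tau=\Pi_i(T-t)[x].
$$

This proves the energy bound and shows that $\mathbb E|X(s)|^2=O(T-s)$. ∎

We next pass to a stationary problem. For $\omega\ge1$, let $\mathscr L_\omega$ be the set of tuples $P\ge0$ such that

$$
H_i(P;x,u)+\omega P_i[x]+|x|^2+|u|^2\ge0\qquad\text{for all }i,x,u.\tag{3.1}
$$

Call a family of subspaces $(\mathcal K_i)_{i\in\mathcal S}$ *invariant* if, for every $i$,

$$
x\in\mathcal K_i\cap\bigcap_{j:\lambda_{ij}>0}\mathcal K_j,\quad C_ix+D_iu\in\mathcal K_i\quad\Longrightarrow\quad A_ix+B_iu\in\mathcal K_i .
$$

Call it *proper* if some $\mathcal K_i\neq\mathbb R^n$. Invariance conditions of a similar kind appear in [2]. The time splitting in the next proof is the method of Lebeau and Robbiano [4].

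**Proposition 3.2.** *The following statements are equivalent:*

*(i) (H1) holds.*

*(ii) $\mathscr L_\omega$ is bounded for every $\omega\ge1$.*

*(iii) There is no proper invariant family.*

*In this case $\mathscr L_\omega$ has a greatest element $P^\omega>0$. It is nondecreasing and semialgebraic in $\omega$, and*

$$
\mathscr R(P^\omega)+\omega P^\omega+I=0,\qquad cP^{T/r}\le\Pi(r)\le KP^{T/r}\quad(0<r\le T).\tag{3.2}
$$

*Proof.* (i) ⇒ (ii). Let $P\in\mathscr L_\omega$. Apply (2.1) and (3.1) to the outcome of $\Theta^*$ on $[T-r,T]$. This gives

$$
P_i[x]\le e^{\omega r}\,\mathbb E\int_{T-r}^T(|u|^2+|X|^2)ds\le Ke^{\omega r}\,\Pi_i(r)[x].\tag{3.3}
$$

The last step uses the usual moment estimate for (1.1) and $\Pi\ge cI$.

(ii) ⇒ (i). The solution in (F1) with $G=0$ and $\delta=1$ is nondecreasing in $r$, so it stays in $\mathscr L_\omega$. It therefore converges to an equilibrium $P^\omega>0$. Under the feedback $\Theta_i(P^\omega)$ we have, for $a<b$,

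$$
e^{\omega(b-a)}\mathbb E P^\omega_{\alpha(b)}[X(b)]+\mathbb E\int_a^be^{\omega(s-a)}(|u|^2+|X|^2)ds=\mathbb E P^\omega_{\alpha(a)}[X(a)].\tag{3.4}
$$

In particular $\liminf_{b\to\infty}e^{\omega b}\mathbb E|X(b)|^2=0$. Integrating (3.1) along this process shows that $P\le P^\omega$ for all $P\in\mathscr L_\omega$. Thus $P^\omega$ is the greatest element. It is semialgebraic by (F2), and it is nondecreasing because $\mathscr L_\omega$ grows with $\omega$.

The eigenvalues of $(P_i^\omega)^{-1}P_i^{2\omega}$ are at least $1$. Their product is bounded, by (F2) applied to $\det P_i^\omega$. Hence $P^{2\omega}\le K_0P^\omega$ for some $K_0$ and all $\omega\ge1$.

Fix $L\ge\max\{T,\log(2K_0)\}$. Split $[T-r,T)$ into consecutive intervals of lengths $2^{-k}r$, $k\ge1$. On the $k$th interval use the feedback $\Theta_i(P^{\omega_k})$ with $\omega_k=2^kL/r$. Let $V_k$ be the value of $\mathbb EP_\alpha^{\omega_k}[X]$ at its left endpoint. By (3.4), the energy spent on this interval is at most $V_k$, and

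$$
V_{k+1}\le K_0e^{-L}V_k\le V_k/2.
$$

We obtain a null control with energy at most $2P_i^{2L/r}[x]\le KP_i^{T/r}[x]$. This proves (i). Together with (3.3), it also proves (3.2).

(iii) ⇒ (ii). Suppose that $\mathscr L_\omega$ is unbounded. Normalizing and taking a limit, we find a nonzero $P\ge0$ such that each quadratic form $H_i(P;x,u)+\omega P_i[x]$ is nonnegative. Put $\mathcal K_i=\ker P_i$. If $(x,u)$ satisfies the premise in the definition of invariance, this form vanishes at $(x,u)$. So does its gradient in $x$, which equals $2P_i(A_ix+B_iu)$ there. Thus $(\mathcal K_i)$ is proper and invariant.

(ii) ⇒ (iii). Let $(\mathcal K_i)$ be proper and invariant, and let $P_i$ be the orthogonal projection onto $\mathcal K_i^\perp$. Invariance is an inclusion between kernels of linear maps, so

$$
|P_i(A_ix+B_iu)|^2\le K\Big(P_i[x]+\sum_{j\ne i}\lambda_{ij}P_j[x]+P_i[C_ix+D_iu]\Big).
$$

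By Young's inequality, $H_i(P;x,u)+\omega P_i[x]\ge0$ for large $\omega$. Then all positive multiples of $P$ belong to $\mathscr L_\omega$. ∎

Under (H1), define exponents $\sigma\le\kappa$ by

$$
\min_i\lambda_{\min}(P_i^\omega)\asymp\omega^\sigma,\qquad \max_i\lambda_{\max}(P_i^\omega)\asymp\omega^\kappa .
$$

They exist by (F2). The main result of this section shows that the largest eigenvalue controls $\Theta^*$, while the smallest one obstructs every optimal strategy.

**Theorem 3.3.** *Let (H1) hold. Then*

$$
1\le\sigma\le\gamma\le\gamma^*\le\kappa,
$$

*and $\gamma^*=\kappa$ if $D=0$. Moreover, every weak closed-loop optimal strategy $(\Theta,v)$ on any $[t,T)$ satisfies*

$$
\sum_i\int_t^T(T-s)^\sigma|\Theta(s,i)|^2ds=\infty.\tag{3.5}
$$

*Proof.* Lemma 3.1 and (3.2) give $\sigma\ge1$ and $\gamma\le\gamma^*$.

We have $\mathscr R_i(\Pi)[x]=H_i(\Pi;x,0)-(I+D_i^\top\Pi_iD_i)[\Theta_i(\Pi)x]$. Taking traces in the equation for $\Pi$ and integrating, we get

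$$
\sum_i\int_r^T\operatorname{tr}\big[\Theta_i(\Pi)^\top(I+D_i^\top\Pi_iD_i)\Theta_i(\Pi)\big]d\rho=\sum_i\operatorname{tr}\Pi_i(r)+O\Big(1+\int_r^T\rho^{-\kappa}d\rho\Big).
$$

By (3.2), the right side is $\asymp r^{-\kappa}$ for small $r$. Thus $\sum_i\int_0^{T-r}|\Theta^*(s,i)|^2ds\le Kr^{-\kappa}$, with a matching lower bound if $D=0$. Fubini's theorem gives the assertions about $\gamma^*$.

To prove (3.5), fix $i$ and $x\ne0$. Let $(X,u)$ be the difference of the state–control pairs generated by $(\Theta,v)$ from $(x,i)$ and from $(0,i)$. Then $u=\Theta(\cdot,\alpha)X$ is a null control for $(t,x,i)$. Put $\mathcal E(s)=\mathbb E\int_s^T|u|^2d\tau$. Apply Itô's formula with $\Pi^\varepsilon$ on $[s,T]$ and let $\varepsilon\downarrow0$. This gives

$$
\mathcal E(s)\ge\mathbb E\,\Pi_{\alpha(s)}(T-s)[X(s)]\ge c(T-s)^{-\sigma}\mathbb E|X(s)|^2 .
$$

Consequently,

$$
\mathcal E(s)\le K\int_s^T(T-\tau)^\sigma\max_j|\Theta(\tau,j)|^2\,\mathcal E(\tau)\,d\tau .
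$$

If (3.5) failed, Gronwall's inequality would give $\mathcal E(t)=0$, contradicting $x\neq0$. Hence (3.5) holds and $\sigma\le\gamma$. ∎

## 4 Weak Closed-Loop Solvability with Bounded Order

Throughout this section (H1) holds. We write $P=P^\omega$ and $\bar P=\sum_jP_j$. For $h\ge0$, put

$$
V_i(h)=\{v:\ P_i[v]=O(\omega^{\kappa-h})\text{ as }\omega\to\infty\},\qquad V(h)=\bigcap_iV_i(h).
$$

These are subspaces, and they decrease as $h$ grows. By the definition of $\kappa$,

$$
V(h)\ne\mathbb R^n\qquad\text{for every }h>0.\tag{4.1}
$$

We start with a quantitative form of invariance. The halving of exponents in it is familiar from Sturm's error bounds for linear matrix inequalities [9].

**Lemma 4.1.** *Fix $i,x,u$, and let $v=A_ix+B_iu$ and $w=C_ix+D_iu$. For $\mu\ge\omega\ge1$,*

$$
P_i[v]\le K\Big(\mu^2P_i[x]+\mu\sum_{j\ne i}\lambda_{ij}P_j[x]+\mu P_i[w]+\mu+\frac{\bar P[v]+|P_i|}{\mu}\Big).\tag{4.2}
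$$

*In particular, if $1\le h\le\kappa/2$, then*

$$
x\in V_i(3h)\cap\bigcap_{j:\lambda_{ij}>0}V_j(2h),\quad w\in V_i(2h)\quad\Longrightarrow\quad v\in V_i(h).\tag{4.3}
$$

*Proof.* Evaluate (3.1) at $(v-\mu x,-\mu u)$. There the drift is $A_iv-\mu v$ and the diffusion is $C_iv-\mu w$. We may drop the term with $\lambda_{ii}\le0$ and increase the coefficient $\omega$ to $\mu$. Note that

$$
\mu P_i[v-\mu x]-2\mu\langle P_i(v-\mu x),v\rangle=\mu^3P_i[x]-\mu P_i[v].
$$

By Young's inequality, the remaining terms are at most

$$
K\mu^2\Big(1+P_i[x]+P_i[w]+\sum_{j\ne i}\lambda_{ij}P_j[x]\Big)+K\big(\bar P[v]+|P_i|\big).
$$

Dividing by $\mu$ gives (4.2). For (4.3), take $\mu=\omega^h$. ∎

**Proposition 4.2.** *Under (H1), for any generator, $\gamma\le\gamma^*\le\kappa<3^{nN}$.*

*Proof.* Suppose that $\kappa\ge3^{nN}$. By (4.1), the $nN+1$ numbers $\sum_i\dim V_i(3^k)$, $0\le k\le nN$, lie in $\{0,\dots,nN-1\}$. They are monotone in $k$, so two consecutive ones agree. Thus $V_i(3h)=V_i(h)$ for all $i$ and some $h\in[1,\kappa/3]$. By (4.3), the proper family $(V_i(h))$ is invariant. This contradicts Proposition 3.2. ∎

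Under (H2) the dependence on $N$ can be removed. For a subspace $F$, let $\mathcal K_i(F)$ be the smallest subspace $E\supseteq F$ such that

$$
x\in F,\quad C_ix+D_iu\in E\quad\Longrightarrow\quad A_ix+B_iu\in E.
$$

**Lemma 4.3.** *Let (H1) and (H2) hold. There are subspaces $F_0\subset F_1\subset\dots\subset F_n$ with $\dim F_k=k$ and $F_k\subseteq\mathcal K_i(F_{k-1})$ for all $i$ and all $k\ge1$.*

*Proof.* Let $F\ne\mathbb R^n$. If $\bigcap_i\mathcal K_i(F)=F$, then by (H2) the family $(\mathcal K_i(F))$ is proper and invariant, which is impossible. So $F$ can be enlarged by a vector of this intersection. Start from $F_0=\{0\}$ and repeat. ∎

We now prove the two main results of this section.

**Theorem 4.4.** *Let (H1) and (H2) hold. Then $\gamma\le\gamma^*\le\kappa<2^{\binom n2+5}$.*

*Proof.* Define

$$
b_n=1,\qquad b_{k-1}=2^{\max\{n-k,\,2\}}(b_k+2).
$$

Then $b_{n-1}=12$ and, if $n\ge2$, $b_{n-2}=56$. For $q\ge2$, the ratio $b_{n-q}/2^{\binom q2}$ starts at $28$ and increases by $2^{1-\binom q2}$ from $q$ to $q+1$. Hence $b_0\le30\cdot2^{\binom n2}$.

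Suppose that $\kappa\ge b_0$. We show by induction on $k$ that

$$
F_k\subseteq V(b_k).\tag{4.4}
$$

For $k=n$ this contradicts (4.1). The case $k=0$ is trivial.

*Step 1: A flag for each regime.* Fix $i$ and put $E_0=\{0\}$. For $d=1,\dots,n$, let $l_d\le d-1$ be the largest $l$ with $F_l\subseteq E_{d-1}$. The space $F_{l_d+1}$ lies in $\mathcal K_i(F_{l_d})$ but not in $E_{d-1}$. So there are $x_d\in F_{l_d}$ and $u_d$ with

$$
w_d=C_ix_d+D_iu_d\in E_{d-1},\qquad v_d=A_ix_d+B_iu_d\notin E_{d-1}.
$$

Put $E_d=E_{d-1}+\mathbb Rv_d$ and $h_d=2^{l_d-d}b_{l_d}$.

The sequence $l_d$ is nondecreasing, and $b_{l-1}\ge4b_l$. Hence $h_d=h_{d-1}/2$ if $l_d=l_{d-1}$, and $h_d\le h_{d-1}/4$ otherwise. Moreover,

$$
1\le2^{n-1-d}(b_{l_d+1}+2)\le h_d\le b_{l_d}/2\le\kappa/2.\tag{4.5}
$$

From now on let $k\ge1$, and assume (4.4) for all smaller indices.

*Step 2: $E_d\subseteq V_i(h_d)$ whenever $l_d<k$.* We use induction on $d$. We have $w_d\in E_{d-1}\subseteq V_i(2h_d)$ and $x_d\in F_{l_d}\subseteq V(2h_d)$.

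Let $d'\le d$ be the first index with $l_{d'}=l_d$. Then $x_d\in E_{d'-1}$. This space is zero if $d'=1$, and otherwise it lies in $V_i(h_{d'-1})\subseteq V_i(4h_d)$. Therefore (4.3) gives $v_d\in V_i(h_d)$.

*Step 3: Proof of (4.4).* Put $f=\max\{\bar P[z]:z\in F_k,\ |z|=1\}$. We claim that, for each fixed $z\in F_k$,

$$
P_i[z]\le K\big(\omega^{\kappa-b_k}+f/\omega\big).\tag{4.6}
$$

Let $d$ be the first index with $F_k\subseteq E_d$, so that $l_d<k$. If $d<n$, then $h_d\ge b_k$ by (4.5), and Step 2 gives (4.6).

Suppose that $d=n$. Then $E_{n-1}\subseteq V_i(b_k+2)$ by Step 2 and (4.5). Since $E_{n-1}+F_k=\mathbb R^n$, it follows that

$$
|P_i|\le K(\omega^{\kappa-b_k}+f).
$$

Expanding $z$ in the basis $v_1,\dots,v_n$, we can write $z=A_ix+B_iu$ with

$$
x\in F_{k-1}\subseteq V(b_k+2),\qquad C_ix+D_iu\in E_{n-1}.
$$

Now (4.2) with $\mu=\omega$ gives (4.6), because $\kappa\ge b_k+2$.

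Finally, sum (4.6) over $i$ and over an orthonormal basis of $F_k$. For large $\omega$ the term $f/\omega$ is absorbed, and $f=O(\omega^{\kappa-b_k})$. This is (4.4). ∎

Without diffusion we can find the best bound on $\gamma^*$ exactly. Put $\theta_{2j}=2^{-j}$ and $\theta_{2j+1}=\frac34 2^{-j}$ for $j\ge0$. Then

$$
\theta_k\le\frac3{2(k-l)+2}\,\theta_l\qquad(0\le l<k),\tag{4.7}
$$

with equality for $(k,l)=(1,0)$ and for $l=k-2$. This is immediate for $k-l\le2$. Increasing $k$ by $2$ halves the left side and multiplies the right side by at least $1/2$.

The sequence (1.2) satisfies

$$
\kappa_n=\max_{0\le l<n}\frac{2(n-l)-1}{\theta_l}.\tag{4.8}
$$

This is checked directly for $n\le4$. If it holds for some $n\ge3$, then the maximum for $n+2$ equals $\max\{2n+3,\ \frac43(2n+1),\ 2\kappa_n\}=2\kappa_n$, since $\kappa_n\ge 2n-1$.

**Theorem 4.5.** *Let (H1) and (H2) hold, and let $C=D=0$. Then $\gamma\le\gamma^*=\kappa\le\kappa_n$.*

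*Proof.* Put $f_0=1$ and $f_k=\max\{\bar P[v]:v\in F_k,\ |v|=1\}$ for $k\ge1$. Then $f_n\asymp\omega^\kappa$.

*Step 1: For large $\omega$, all $\mu\ge\omega$ and $1\le k\le n$,*

$$
f_k\le K\Big(\mu^{-3}f_n+\sum_{l=0}^{k-1}\mu^{2(k-l)-1}f_l\Big).\tag{4.9}
$$

Fix $i$ and $v\in F_k$. We use a polynomial representation from geometric control theory (cf. Willems [15]):

$$
v=(A_i-p)\xi(p)+B_i\eta(p),\qquad \xi(p)=\sum_{l=1}^{k-1}p^{k-1-l}\xi_l,\quad\xi_l\in F_l,\quad\deg\eta\le k-1.\tag{4.10}
$$

To obtain it, note that $\mathcal K_i(F)=F+A_iF+\operatorname{range}B_i$. So Lemma 4.3 gives

$$
v=v'+pv''+(A_i-p)v''+B_iu
$$

with $v',v''\in F_{k-1}$. Substituting the representations of $v'$ and $v''$ into the first two terms proves (4.10) by induction.

Choose a smooth $\psi$ on $[0,1]$ with $\psi=1$ near $0$, $\psi=0$ near $1$, and $\int_0^1\psi=0$. On $[0,1/\mu]$ put $\phi(t)=\psi(\mu t)$ and

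$$
z(t)=\int_0^te^{(t-\tau)A_i}A_iv\,\phi(\tau)d\tau,\qquad y=\phi v+\xi(\partial_t)\dot\phi+z,\qquad u=\eta(\partial_t)\dot\phi .
$$

By (4.10), $\dot y=A_iy+B_iu$ and $y(0)=v$. We have $|z|\le K/\mu$. Since $\phi$ has mean zero, $y(1/\mu)=z(1/\mu)=O(\mu^{-2})$.

Multiply (3.1) by $e^{\omega t}$ and integrate it along this deterministic trajectory. Using $\omega\le\mu$ and $\bar P\ge cI$, we get

$$
\begin{aligned}
P_i[v]&\le K\Big(\bar P[y(1/\mu)]+\int_0^{1/\mu}\big(|u|^2+\bar P[y]\big)dt\Big)\\
&\le K\Big(\mu^{-1}f_k+\mu^{-3}f_n+\sum_{l=0}^{k-1}\mu^{2(k-l)-1}f_l\Big).
\end{aligned}
$$

Sum over $i$ and over an orthonormal basis of $F_k$, and absorb $\mu^{-1}f_k$. This proves (4.9).

*Step 2: Solving the inequalities.* For $n=1$, (4.9) with $\mu=\omega$ gives $\kappa\le1$. Let $n\ge2$, and suppose that $\nu=\kappa/\kappa_n>1$. By (4.8),

$$
\kappa\theta_l\ge\nu\,(2(n-l)-1)\qquad(0\le l<n).
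$$

For $1\le k\le n-2$ we may therefore take $\mu=\omega^{\kappa\theta_k/3}\ge\omega$. By (4.7), (4.9) and induction,

$$
f_k=O(\omega^{\kappa(1-\theta_k)})=O\big(\omega^{\kappa-\nu(2(n-k)-1)}\big),\qquad0\le k\le n-2 .
$$

Next, $k=n-1$ and $\mu=\omega^\nu$ give $f_{n-1}=O(\omega^{\kappa-2\nu})$. Finally, $k=n$ and $\mu=\omega$ give $f_n=o(\omega^\kappa)$, a contradiction. ∎

If there is no switching either, the singularity does not grow with the dimension. The proof uses one state coordinate as a sample-and-hold amplifier. It is in the spirit of the periodic gains used for output feedback stabilization by Moreau and Aeyels [6].

**Proposition 4.6.** *Let (H1) hold with $N=1$ and $C=D=0$. Then there is a weak closed-loop optimal strategy of order $1$, and so $\gamma=1$.*

*Proof.* The pair $(A,B)$ is controllable. A constant feedback, a choice of one input direction and a change of basis reduce it to the chain of Example 1.1 (see [16, Chapter 2]). For $n=1$ take $u=-x/(T-s)$.

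Let $n\ge2$. Put $r=T-s=Te^{-\tau}$ and $\zeta=(r^{1-k}x_k)_{k=2}^n$. With primes denoting $d/d\tau$,

$$
x_1'=ru,\qquad\zeta'=M\zeta+x_1b,
$$

where $(M,b)$ is controllable and $M$ has the simple eigenvalues $1,\dots,n-1$.

Consider the auxiliary $3$-periodic system

$$
\eta'=a(\tau)\eta+g(\tau)\zeta,\qquad \zeta'=M\zeta+\rho_0(\tau)\eta b,
$$

whose coefficients on $[0,3)$ are

$$
a=-L\mathbf 1_{[0,1)},\qquad g=\ell e^{-\tau M}\mathbf 1_{[1,2)},\qquad\rho_0=e^{-1/((\tau-2)(3-\tau))}\mathbf 1_{(2,3)} .
$$

Here $L>0$ and $\ell$ is a row vector. Its period map is

$$
\eta(3)=e^{-L}\eta(0)+\ell\zeta(0),\qquad\zeta(3)=e^{3M}\zeta(0)+\eta(3)\tilde b,\qquad\tilde b=\int_2^3e^{(3-\tau)M}b\,\rho_0(\tau)d\tau .
$$

The matrices $M$ and $e^{3M}$ have the same left eigenvectors, and none of these annihilates $\tilde b$. So $(e^{3M},\tilde b)$ is controllable, and we can choose $\ell$ to make $e^{3M}+\tilde b\ell$ nilpotent. For large $L$ the period map then has spectral radius less than $e^{-6}$.

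Now replace $\rho_0$ by $\rho=\rho_0+r^n>0$. The maps over successive periods converge to the period map above, so all solutions are still $O(e^{-2\tau})=O(r^2)$. With $x_1=\rho\eta$, this system is the chain under the linear feedback

$$
u=r^{-1}\big[(a+\rho'/\rho)x_1+\rho\,g\zeta\big].
$$

Where $g\ne0$ we have $\rho=r^n$, and hence $|\rho\zeta|\le K|x|$. For every $\delta\in(0,1)$ we have $|\rho_0'|\le K_\delta\rho_0^{1-\delta}$, and hence $|\rho'/\rho|\le K_\delta r^{-n\delta}$. The gain is therefore $O(r^{-1-n\delta})$ for every such $\delta$.

Since $X=O(r^2)$, each outcome is a bounded null control. The order is at most $1$, and it is at least $1$ by Theorem 3.3. ∎

## 5 Examples

By Theorem 3.3, a lower bound on $\sigma$ applies to every weak closed-loop optimal strategy. We first set up a way to obtain such bounds.

Assume (H1). By (F2) there are exponents $p_{ik}$ with

$$
\min\{P_i^\omega[x]:x_k=1\}\asymp\omega^{p_{ik}} .
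$$

Then $\sigma\ge\min_{i,k}p_{ik}$ and $\kappa\ge\max_{i,k}p_{ik}$. Put

$$
q_{ik}=\max\big(\{p_{ik}+1\}\cup\{p_{jk}:\lambda_{ij}>0\}\big),\qquad q_k=\max_jp_{jk}.
$$

Under (H2), $q_{ik}\ge q_k$ for all $i$. The index $0$ stands for a component of the control, and we set $q_{i0}=q_0=0$. The notation $y\to x_k$ means that $dx_k=y\,ds$ in the regime under discussion.

Fix $i$ and $x$. Let $(Y,U)$ be the state and control on $[0,\infty)$ for the system *frozen in regime $i$*, with $Y(0)=x$ and $U=\Theta_i(P^\omega)Y$. Write $\|f\|^2=\mathbb E\int_0^\infty|f|^2ds$.

**Lemma 5.1.** *For large $\omega$, with constants independent of $x$,*

$$
\|U\|^2\le P_i^\omega[x],\qquad\|Y_k\|^2\le K\omega^{-q_{ik}}P_i^\omega[x].\tag{5.1}
$$

*Moreover, the following hold.*

*(a) If $dY_k=v\,ds+w\,dW$, then $x_k^2+\|w\|^2\le2\|Y_k\|\|v\|$. In particular, $p_{ik}\ge q_{ik}/2$.*

*(b) Suppose that regime $i$ has a path $x_l\to\dots\to x_k$ of $d$ arrows, where $l=0$ is allowed. Let $x_{k'}$ lie $a$ arrows before $x_k$, with $0\le a<d$. Then*

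$$
p_{ik'}\ge\vartheta q_{il}+(1-\vartheta)q_{ik},\qquad\vartheta=\frac{2a+1}{2d},\tag{5.2}
$$

*and*

$$
p_{ik}\ge q_{il}+2d-1.\tag{5.3}
$$

*Proof.* The equation in (3.2) and Itô's formula for the frozen system give

$$
\mathbb E\int_0^\infty\Big(|U|^2+|Y|^2+(\omega+\lambda_{ii})P_i^\omega[Y]+\sum_{j\ne i}\lambda_{ij}P_j^\omega[Y]\Big)ds\le P_i^\omega[x].
$$

For $\omega\ge2|\lambda_{ii}|$ this implies (5.1).

For (a), apply Itô's formula to $Y_k^2$ and use $\liminf_{s\to\infty}\mathbb EY_k(s)^2=0$. Since $\|v\|^2\le KP_i^\omega[x]$, we obtain $x_k^2\le K\omega^{-q_{ik}/2}P_i^\omega[x]$ for all $x$.

For (b), every $y\in H^d(0,\infty)$ satisfies the Sobolev inequality

$$
|y^{(a)}(0)|^2\le K\int_0^\infty(|y|^2+|y^{(d)}|^2)ds.
$$

Rescaling time and optimizing gives

$$
|y^{(a)}(0)|^2\le K\Big(\int_0^\infty|y|^2ds\Big)^{1-\vartheta}\Big(\int_0^\infty|y^{(d)}|^2ds\Big)^{\vartheta}.
$$

Apply this pathwise to $Y_k$, take expectations, and use Hölder's inequality and (5.1). This proves (5.2). Taking $a=0$ and using $q_{ik}\ge p_{ik}+1$ gives (5.3). ∎

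In Examples 5.2–5.4 the positive transition rates are arbitrary, and one regime is the *full chain* $u_1\to x_1\to\dots\to x_n$. Once (H1) is verified, (5.3) and Lemma 5.1(a) give

$$
q_k\ge q_l+2(k-l)-1\quad(0\le l<k\le n),\qquad\gamma\ge\sigma\ge q_1/2.\tag{5.4}
$$

Our first example shows that Theorem 4.4 is sharp up to an absolute constant, even for the least singular strategy.

**Example 5.2.** Let $m=N=n\ge2$. One regime is the full chain. The others are labelled $j=0,\dots,n-2$, and in regime $j$,

$$
\begin{aligned}
dx_k&=u_k\,ds, &&1\le k\le j+1,\\
dx_k&=u_k\,ds+u_{k-1}\,dW,\qquad&&j+2\le k\le n-1,\\
dx_n&=x_j\,ds+u_{n-1}\,dW,
\end{aligned}
$$

where $x_0$ means $u_n$. *Then (H1) holds and $\gamma\ge2^{\binom n2-3}$.*

To check (H1), take an invariant family, and suppose that all its members contain $e_1,\dots,e_{k-1}$. We show that they all contain $e_k$.

- For the full chain this is immediate.
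- In a regime $j\ge k$, the control $u_k$ has drift $e_k$ and produces no noise.
- In a regime $j<k$, the variable $x_j$ has drift $e_n$ and produces no noise, so $e_n\in\mathcal K_j$. The controls $u_{n-1},\dots,u_{j+1}$ then give $e_{n-1},\dots,e_{j+1}\in\mathcal K_j$ in turn.

By induction the family is not proper, and Proposition 3.2 gives (H1).

Now freeze regime $j$, and let $v_k$ be the drift of $Y_k$. Thus $v_k=U_k$ for $k<n$, and $v_n=Y_j$, with $Y_0=U_n$. Lemma 5.1(a) gives

$$
\|v_{k-1}\|^2\le2\|Y_k\|\|v_k\|\quad(j+2\le k\le n),\qquad x_{j+1}^2\le2\|Y_{j+1}\|\|v_{j+1}\| .
$$

Start from $\|v_n\|^2\le K\omega^{-q_j}P_j^\omega[x]$ and apply the first inequality $\ell=n-j-1$ times. Since $q_k\ge q_{j+2}$ for $k\ge j+2$, (5.1) yields

$$
\|v_{j+1}\|^2\le K\omega^{-h}P_j^\omega[x],\qquad h=2^{-\ell}q_j+(1-2^{-\ell})q_{j+2}.
$$

The second inequality then gives $q_{j+1}\ge p_{j,j+1}\ge(q_{j+1}+h)/2$. Hence $q_{j+1}\ge h$, which can be rewritten as

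$$
q_{j+1}-q_j\ge(2^{n-j-1}-1)(q_{j+2}-q_{j+1}).
$$

By (5.4), $q_n-q_{n-1}\ge1$. Combining these inequalities for $j=0,\dots,n-2$, we obtain

$$
q_1\ge\prod_{\ell=1}^{n-1}(2^\ell-1)\ge\tfrac14\,2^{\binom n2}.
$$

Here we used $\prod_{\ell\ge1}(1-2^{-\ell})\ge\frac12\big(1-\sum_{\ell\ge2}2^{-\ell}\big)=\frac14$. The claim follows from (5.4).

The next two examples have $C=D=0$. In each regime, the coordinates are partitioned into chains with increasing indices, and each chain is driven by its own control. By induction on $k$, all members of an invariant family contain $e_k$. So (H1) holds.

**Example 5.3.** Let $n\ge2$, $m=2$ and $N=n-1$. In regime $j\in\{1,\dots,n-1\}$, let

$$
u_1\to x_1\to\dots\to x_j\to x_n,\qquad u_2\to x_{j+1}\to\dots\to x_{n-1}.
$$

For $j=n-1$ the second chain is empty and the first is the full chain. *Then $\gamma^*=\kappa_n$ and $\gamma\ge\kappa_n/8$.*

Apply (5.2) in regime $j$ to the path from $x_l$ to $x_n$, with $a=1$ and $d=j-l+1$. This gives

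$$
q_n-q_j\le\frac3{2(j-l)+2}\,(q_n-q_l),\qquad0\le l<j\le n-1 .
$$

By the equality cases of (4.7), $q_n-q_j\le\theta_jq_n$ for $0\le j\le n-1$. On the other hand, $q_n-q_j\ge2(n-j)-1$ by (5.4). Hence (4.8) gives $\kappa\ge q_n\ge\kappa_n$, and Theorem 4.5 gives $\gamma^*=\kappa_n$.

Finally, the case $j=1$ gives $q_1\ge q_n/4$. By (5.4), $\gamma\ge\kappa_n/8$.

In contrast with Proposition 4.6, a second regime is enough for exponential growth.

**Example 5.4.** Let $n\ge7$ and $m=N=2$. The first regime is the full chain. For the second, split $\{1,\dots,n\}$ into blocks $\{6b+1,\dots,6b+6\}$, $b\ge0$, the last of which may be shorter. Let $u_1$ drive the increasing chain through the even blocks, and let $u_2$ drive the increasing chain through the odd blocks. *Then $\gamma\ge3^{n/6-3}$.*

Put $L=\lfloor(n-1)/6\rfloor$ and $t_b=q_{6b+1}$ for $0\le b\le L$. For $b\le L-2$, the second regime contains the path

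$$
x_{6b+1}\to\dots\to x_{6b+6}\to x_{6b+13},
$$

which has six arrows. By (5.4) and by (5.2) with $a=1$,

$$
t_{b+1}\ge q_{6b+6}\ge\tfrac14t_b+\tfrac34t_{b+2}.
$$

Thus $t_{b+1}-t_b\ge3(t_{b+2}-t_{b+1})$. Also $t_L-t_{L-1}\ge11$ by (5.4). Hence $q_7\ge11\cdot3^{L-1}$.

In the full chain, (5.2) for the path from $u_1$ to $x_7$ with $a=6$ gives $q_1\ge q_7/14$. By (5.4), $\gamma\ge q_7/28\ge3^{L-2}\ge3^{n/6-3}$.

The last example shows that (H2) cannot be weakened to irreducibility in Theorems 4.4 and 4.5.

**Example 5.5.** Let $n=2$, $m=1$ and $\mathcal S=\{1,\dots,N\}$ with $N\ge3$. Let $u\to x_1\to x_2$ in the odd regimes and $u\to x_2\to x_1$ in the even regimes. The transitions with positive rate are:

- from $i$ to $i-1$, for $i\ge2$;
- from $i$ to the element of $\{N-1,N\}$ with the same parity as $i$, for $i\le N-2$.

This chain is irreducible. *Then (H1) holds and $\gamma\ge2^{N-4}$.*

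In each regime, call the directly controlled coordinate *fast* and the other one *slow*. Each member $\mathcal K_i$ of an invariant family contains the fast direction of regime $i$. The only successor of regime $1$ has the same fast direction, so $\mathcal K_1=\mathbb R^2$. If $\mathcal K_{i-1}=\mathbb R^2$, the same argument gives $\mathcal K_i=\mathbb R^2$. So (H1) holds.

Let $t_i$ be the exponent $p_{ik}$ of the slow coordinate of regime $i$. The fast coordinate of regime $i\ge2$ is the slow coordinate of regime $i-1$. Hence (5.3) gives $t_i\ge t_{i-1}+1$. Using the second kind of transition in (5.2), we also get

$$
t_1\ge\tfrac34t_{N-1},\qquad t_i\ge\tfrac12(t_{i-1}+t_{N-1})\quad(2\le i\le N-2).
$$

Therefore $1\le t_{N-1}-t_{N-2}\le2^{1-N}t_{N-1}$, and every $t_i$ is at least $\frac34\,2^{N-1}$.

By (5.2) with $d=2$ and $a=1$, the exponent of the fast coordinate of regime $i$ is at least $t_i/4$. Thus $\gamma\ge\sigma\ge\frac3{16}2^{N-1}\ge2^{N-4}$.

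## 6 Conclusions

We have measured how far the local square-integrability of weak closed-loop optimal gains can be strengthened, for constant coefficients and the cost $\mathbb E|X(T)|^2$ with attained value zero. A power of $T-s$ always restores integrability.

With positive transition rates, the worst necessary power is $2^{n(n-1)/2}$, or $2^{n/2}$ without diffusion, in both cases up to absolute constant factors. For irreducible chains there is no bound in terms of $n$ alone.

The exact worst value $\kappa_n$ was obtained for the perturbation limit, with positive rates and no diffusion. We have not determined the exact constants for the least singular strategy, and we have not treated general indefinite costs.
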